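# ON THE LEAST ATTAINABLE RESIDUAL AND A CONTINUOUS GRADIENT-TYPE METHOD FOR QUASI-VARIATIONAL INEQUALITIES WITH A GAUSSIAN MOVING SET

Claude

*Autonomous unpublished manuscript*

*Abstract*

We consider strongly monotone Lipschitz quasi-variational inequalities in $\mathbb R^n$, $n$ large, with feasible set $K(Wx)$. Here $K$ is any multifunction with Lipschitz projections and $W$ is a Gaussian matrix. For each operator and each $K$ we determine, with high probability and up to an arbitrarily small error, the least residual attainable in a given ball with $o(n)$ evaluations of the feasible set. Unless the origin is a solution, this value is zero exactly when a scalar equation has a root at which a mean square variation rate is at most one. If the rate is less than one, a continuous gradient-type method reduces the residual exponentially to any fixed tolerance, with no smallness of the Lipschitz constants. Under a uniform version of this condition, with bounded sets and a single nondegenerate root, the method comes within any fixed tolerance of every exact solution.

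*Key words: continuous method, gradient-type method, quasi-variational inequalities, random moving set, lower complexity bound*

## 1. INTRODUCTION

Quasi-variational inequalities describe equilibria in which the constraints depend on the state, as in generalized Nash games. The standard convergence theorems for gradient-type methods require this dependence to be weak. We ask how strong it may be for a given operator and a given family of sets, when the state acts on the sets through a random matrix.

Let $\pi_C$ be the projection onto a closed convex set $C\subset\mathbb R^n$. Throughout, the operator $F:\mathbb R^n\to\mathbb R^n$ satisfies

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|, \tag{1.1}$$

with $\mu>0$, and $\gamma=L/\mu$. For a multifunction $C$ with nonempty closed convex values, we consider the problem

$$\text{find } x_*\in C(x_*) \text{ with } \langle F(x_*),y-x_*\rangle\ge0\ \text{ for all } y\in C(x_*). \tag{1.2}$$

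The usual assumption on $C$ is

$$\|\pi_{C(x)}(w)-\pi_{C(y)}(w)\|\le\alpha\|x-y\|\qquad\text{for all } x,y,w. \tag{1.3}$$

Jaćimović and Mijajlović [11] proved exponential convergence of a continuous gradient method for $\alpha$ of order $\gamma^{-2}$, and they remarked how small such a variation rate is. Second-order methods appear in [1] and [11]. Nesterov and Scrimali [12] treat all $\alpha<1/\gamma$. For uniqueness over the whole class this bound cannot be improved (see [18]).

In this paper

$$C(x)=K(Wx), \tag{1.4}$$

where $K$ has nonempty closed convex values and satisfies (1.3) with an **arbitrary** constant $\alpha$. The $n\times n$ matrix $W$ has independent $N(0,1/n)$ entries, while $F$ and $K$ are deterministic. Let $S(z)$ be the solution of the ordinary variational inequality for $F$ on $K(z)$. The solutions of (1.2) are the zeros of the residual

$$\operatorname{res}(x)=\|x-S(Wx)\|.$$

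For $g\sim N(0,I/n)$, put

$$\varphi(r)=\big(\mathbb E\|S(rg)\|^2\big)^{1/2},\qquad \chi(r)=\frac1n\,\mathbb E\|DS(rg)\|_{HS}^2, \tag{1.5}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm and $\chi$ is defined for $r>0$.

Our main result, Theorem 3, gives an explicit number $R(r)$. In high dimension it is, up to an arbitrarily small error, the least residual that a method with $o(n)$ evaluations of $C$ can reach at a point of norm $r$. For $r>0$,

$$R(r)=0\quad\Longleftrightarrow\quad \varphi(r)=r\ \text{ and }\ \chi(r)\le1. \tag{1.6}$$

When (1.6) holds with $\chi(r)<1$, a continuous gradient-type method reaches any fixed tolerance at an exponential rate (Theorem 2). Under stronger assumptions, Section 5 treats the distance to exact solutions and very small tolerances. For the implicit obstacle problem of Section 6, the classical theory stops at $\alpha=1/2$, and the true threshold is $\sqrt2$.

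All results hold with high probability for large $n$, and the estimates for the continuous method concern bounded time intervals. The lower bound covers every method that learns about $W$ only through products $Wy$. It does not cover methods that use $W^T$.

Several ideas come from the study of random systems.

- The criterion $\chi<1$ is known as the stability condition of particular recursions in random neural networks [14, 15]. Fixed recursions with nonseparable maps are analysed in [2].
- Gaussian conditioning along an iteration is due to Bolthausen [3]. Related conditioning gives lower bounds for matrix–vector methods in linear problems [6].
- The integral $\int_0^1p_r$ in Section 4 has the form of the algorithmic threshold for spherical spin glasses. That threshold is reached by orthogonal increments, an idea of Subag [16]. It is optimal among Lipschitz algorithms by Huang and Sellke [9]; see also [10].
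- Counting random equilibria by the Kac–Rice formula follows [8].

To our knowledge, the exact optimum over all adaptive methods for problem (1.2), (1.4) is new.

## 2. RANDOM MOVING SETS

For comparison, we first recall the deterministic result.

**Theorem 1** ([11, 12]). *Let (1.1) and (1.3) hold. If $\alpha<1/\gamma$, then (1.2) has exactly one solution. If $\alpha<1/\big(\gamma(\gamma+\sqrt{\gamma^2-1})\big)$ and $\lambda=\mu/L^2$, every trajectory of $x'+x=\pi_{C(x)}(x-\lambda F(x))$ converges to it exponentially.*

From now on $C$ has the form (1.4), $\lambda=\mu/L^2$, and $T(x)=S(Wx)$. We fix a number

$$B\ge\max\{2\gamma^2,\ 2\alpha\gamma^2,\ \|S(0)\|\}.$$

The map $x\mapsto\pi_{K(z)}(x-\lambda F(x))$ is a contraction with constant $\rho=\sqrt{1-\gamma^{-2}}\le1-1/B$, and its fixed point is $S(z)$. Hence $S$ is Lipschitz with constant $\alpha/(1-\rho)\le B$. Also,

$$B^{-1}\operatorname{res}(x)\le\|x-\pi_{C(x)}(x-\lambda F(x))\|\le2\operatorname{res}(x),$$

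so our residual is equivalent to the usual one.

An event holds *with high probability* if its probability is at least $1-e^{-\nu n}$ for all $n\ge1/\nu$. Here $\nu>0$ depends only on $B$ and on the tolerances and parameters in the statement. Constants in $O(\cdot)$ depend only on $B$ and, where it occurs, on the parameter $\theta$.

A *method with $k$ evaluations* knows $F$ and $K$ and may use a random seed independent of $W$. It chooses points $y_1,\dots,y_k$ in succession, receives $Wy_j$ after each choice, and then returns a point. Its choices are arbitrary measurable functions of what it has seen. One evaluation reveals the whole set $C(y_j)$. Thus the definition includes the methods of [12] and all explicit discretizations of those in [1, 11].

We use two standard facts [5, 17].

- If $f$ is a $\Lambda$-Lipschitz function of independent $N(0,1/n)$ variables, then $\operatorname{Var}f\le\Lambda^2/n$ and $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\Lambda^2/(2n)}$. In particular, $\mathbb P(|f-\mathbb Ef|>\delta)\le2e^{-n\delta^2/(2\Lambda^2)}$.
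- An $n\times k$ matrix of such variables, $k\le n$, has norm at most $3$ with probability at least $1-e^{-n/2}$.

Let $g'$ be an independent copy of $g$, and define

$$\Psi_r(t)=\mathbb E\big\langle S(rg),\,S\big(rtg+r\sqrt{1-t^2}\,g'\big)\big\rangle,\qquad -1\le t\le1.$$

The Hermite expansion of $S(rg)$ gives

$$\Psi_r(t)=\sum_{j\ge0}c_jt^j,\quad c_j\ge0,\qquad \Psi_r(1)=\varphi(r)^2,\qquad \Psi_r'(1)=r^2\chi(r). \tag{2.1}$$

Thus $\Psi_r$ is nondecreasing, convex and $C^1$ on $[0,1]$. Since $1-t^j\le j(1-t)$,

$$\Psi_r(1)-\Psi_r(t)\le r^2\chi(r)(1-t),\qquad -1\le t\le1. \tag{2.2}$$

Call orthonormal vectors $v_1,\dots,v_k$ *adapted* if each $v_j$ is determined by the seed and $Wv_1,\dots,Wv_{j-1}$. The Gram–Schmidt process turns the points chosen by a method into adapted vectors whose span contains them. If a point gives no new direction, we add any new unit vector.

Put $g_j=Wv_j$ and $G=(g_1,\dots,g_k)$, so that $W\sum a_jv_j=Ga$. Let $P_j$ be the projection onto the span of $v_1,\dots,v_j$. For $a\in\mathbb R^k$, put

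$$M_j(a)=\mathbb E_g\,S\Big(\sum_{i\le j}a_ig_i+\Big(\sum_{i>j}a_i^2\Big)^{1/2}g\Big),\qquad \tau_j(a)=\|a\|^{-2}\sum_{i\le j}a_i^2,$$

with $\tau_j(0)=1$. In particular, $M_k(a)=S(Ga)$.

**Lemma 1.** *The vectors $g_j$ are independent copies of $g$, independent of the seed. For each $\delta>0$ there is $\nu>0$ with the following property. If $k\le\nu n$, then with high probability, for all $\|a\|,\|b\|\le B$,*

$$\Big|\,\|M_j(a)\|-\Psi_{\|a\|}(\tau_j(a))^{1/2}\Big|\le\delta,\qquad 0\le j\le k, \tag{2.3}$$

$$\big\|P_j\big(S(Ga)-M_{j-1}(a)\big)\big\|\le\delta,\qquad 1\le j\le k, \tag{2.4}$$

$$\|S(Ga)-S(Gb)\|\le\sqrt{\chi(r)}\,\|a-b\|+\delta\qquad\text{if }\|a\|=\|b\|=r>0. \tag{2.5}$$

*Estimates (2.3) and (2.5) use only the distribution of $G$.*

*Proof.* By induction, conditionally on the seed and $g_1,\dots,g_{j-1}$, the matrix $W(I-P_{j-1})$ is distributed as $\widetilde W(I-P_{j-1})$, where $\widetilde W$ is an independent copy of $W$. Indeed, $v_j$ is fixed under this conditioning, and the restrictions of a Gaussian matrix to orthogonal subspaces are independent. This gives the first claim.

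Fix $a$ and $b$. The quantities $\|M_j(a)\|$ and $\|S(Ga)-S(Gb)\|$ are $2B^2$-Lipschitz functions of $G$. Each is therefore within $\delta/2$ of its $L^2$ norm with high probability. Writing $\|M_j(a)\|^2$ with two independent copies of $g$ gives

$$\mathbb E\|M_j(a)\|^2=\Psi_{\|a\|}(\tau_j(a)).$$

If $\|a\|=\|b\|=r$, then (2.2) gives

$$\mathbb E\|S(Ga)-S(Gb)\|^2=2\Psi_r(1)-2\Psi_r\big(\langle a,b\rangle/r^2\big)\le\chi(r)\|a-b\|^2.$$

For (2.4), condition on the seed and $g_1,\dots,g_{j-1}$, which fixes $P_j$. For a unit vector $w$ in its range, $\langle w,S(Ga)-M_{j-1}(a)\rangle$ is a centered $B^2$-Lipschitz function of $g_j,\dots,g_k$. A $\frac12$-net of these vectors has at most $5^k$ elements. Hence (2.4) holds with $\delta/2$ outside an event of probability at most $2\cdot5^ke^{-n\delta^2/(32B^4)}$.

When $\|G\|\le3$, all the norms considered are $O(1)$-Lipschitz in $(a,b)$. So are the two $L^2$ norms. It therefore suffices to take a union bound over $j$ and over a net of pairs $(a,b)$ with $O(1/\delta)^{2k}$ elements. For $k\le\nu n$ with $\nu$ small, the total probability is exponentially small. ∎

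## 3. CONTINUOUS GRADIENT METHOD

Let $r$ be a root of $\varphi(r)=r$. Finding it requires no evaluation of $C$. We let the feasible set follow the trajectory with a lag, and we keep its argument on the sphere of radius $r$:

$$x'+x=\pi_{C(u)}\big(x-\lambda F(x)\big),\qquad \beta u'=x-r^{-2}\langle x,u\rangle u. \tag{3.1}$$

Here $x(0)=0$, and $u(0)$ is uniformly distributed on that sphere, independently of $W$.

**Theorem 2.** *Let $0<\theta<1$ and $1/B\le r\le B$. Suppose that $\varphi(r)=r$ and $\chi(r)\le\theta$. Let*

$$\beta\ge\frac{300B^2}{(1-\theta)^2},\qquad a_0=\frac{1-\theta}{16\beta}.$$

*Then for all $\varepsilon,t_1>0$, with high probability the trajectory of (3.1) satisfies*

$$\operatorname{res}(u(t))\le3r\,e^{-a_0t}+\varepsilon,\qquad 0\le t\le t_1.$$

*Proof.* We work on the event $\|W\|\le3$, where $T$ is $3B$-Lipschitz. The second equation preserves $\|u\|=r$. The right side of the first has norm at most $\rho\|x\|+2\|T(u)\|$. Hence $\|x\|=O(1)$, and the trajectory exists for all $t$.

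Let $\delta>0$ be small, and let $J$ be the least integer with $\theta^{J/2}\le\delta$. Take a deterministic $y_0$ of norm $r$ and define

$$y_{j+1}=r\,T(y_j)/\|T(y_j)\|,\qquad \hat y=y_J, \tag{3.2}$$

with $y_{j+1}=y_j$ if $T(y_j)=0$.

Within distance one of the trajectory, the vector field of (3.1) is bounded and Lipschitz with constants $O(1)$. So there is an Euler scheme, with a number of steps independent of $n$, such that each $u(t)$, $t\le t_1$, is within $\delta$ of the $u$-component of a node. We apply Lemma 1 to the method that evaluates $C$ at $y_0,\dots,y_J$ and at these components. For all $y,y'$ of norm $r$ in the span of these points,

$$\big|\|T(y)\|-r\big|\le\delta,\qquad \|T(y)-T(y')\|\le\sqrt\theta\,\|y-y'\|+\delta. \tag{3.3}$$

It follows that $\|y_{j+1}-y_j\|\le\sqrt\theta\|y_j-y_{j-1}\|+3\delta$ for $1\le j\le J$. Thus $\|T(\hat y)-\hat y\|=O(\delta)$.

Put

$$d=\|u-\hat y\|,\qquad h=\|x-T(u)\|,\qquad \kappa=\frac{\langle u,\hat y\rangle}{r^2}=1-\frac{d^2}{2r^2},\qquad \sigma=\frac{1-\theta}4.$$

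Applying (3.3) to the radial projections of the Euler points, we obtain on $[0,t_1]$

$$\|T(u)\|=r+O(\delta),\qquad \|T(u)-\hat y\|\le\sqrt\theta\,d+O(\delta). \tag{3.4}$$

Consequently $\langle T(u),\hat y\rangle\ge r^2-\theta d^2/2-O(\delta)$. As long as $\kappa\ge-\sigma$, this gives

$$\langle T(u),\hat y-\kappa u\rangle\ge r^2(1-|\kappa|)-\theta d^2/2-O(\delta)\ge\sigma d^2-O(\delta).$$

For $\kappa<0$ we used here that $2|\kappa|r^2\le\sigma d^2$. Now $\beta(d^2)'=-2\langle x,\hat y-\kappa u\rangle$ and $\|\hat y-\kappa u\|\le d$, so

$$\beta(d^2)'\le-2\sigma d^2+2hd+O(\delta)\le-\sigma d^2+h^2/\sigma+O(\delta). \tag{3.5}$$

Next, $\beta\|u'\|\le\|x-u\|\le h+2d+O(\delta)$. The contraction property of the projection step gives, for almost every $t$,

$$(h^2)'\le-\frac{2h^2}B+\frac{6B}\beta h(h+2d)+O(\delta)\le-\frac{h^2}B+\frac{72B^3}{\beta^2}d^2+O(\delta). \tag{3.6}$$

We take the Lyapunov function

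$$V=d^2+\frac{2B}{\sigma\beta}h^2.$$

Since $\beta\ge18B^2/\sigma^2$, inequalities (3.5) and (3.6) yield

$$\beta V'\le-\frac\sigma2d^2-\frac{h^2}\sigma+O(\delta)\le-\frac\sigma2V+O(\delta). \tag{3.7}$$

This holds while $V\le r^2(2+2\sigma)$, because then $\kappa\ge-\sigma$.

The point $u(0)$ is independent of $\hat y$, so $|\kappa(0)|\le\sigma/4$ with high probability. Also $h(0)\le2r$ by (3.4). Hence $V(0)\le r^2(2+\sigma)\le9r^2/4$. For small $\delta$, (3.7) keeps $V$ below $r^2(2+2\sigma)$ on $[0,t_1]$. Integrating (3.7), we get

$$\|u(t)-\hat y\|\le\tfrac32r\,e^{-a_0t}+O(\sqrt\delta). \tag{3.8}$$

By (3.4), $\operatorname{res}(u)\le2d+O(\delta)$. A small enough $\delta$ gives the claim. ∎

## 4. THE LEAST ATTAINABLE RESIDUAL

We now consider all methods, with no assumption on $\varphi$ or $\chi$. For $r\ge0$, define

$$s_r=\inf_{0<t\le1}\frac{\Psi_r(t)}t,\qquad p_r(t)=\sqrt{\max\{s_r,\Psi_r'(t)\}},$$

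$$R(r)=\Big(\int_0^1\big(r-p_r(t)\big)^2dt\Big)^{1/2}. \tag{4.1}$$

We also write $Q_r(t)=\int_0^tp_r^2$. Note that $R(0)=\|S(0)\|$.

**Lemma 2.** *(a) We have $Q_r\le\Psi_r$ on $[0,1]$ and $Q_r(1)=\varphi(r)^2$. Hence*

$$R(r)^2=r^2+\varphi(r)^2-2r\int_0^1p_r. \tag{4.2}$$

*(b) Let $\eta>0$. If a function $\xi\ge0$ satisfies $\int_0^t\xi^2\le\Psi_r(t)+\eta^2$ for all $t\in[0,1]$, then $\int_0^1\xi\le\int_0^1p_r+\eta$.*

*(c) The function $R$ is continuous, and (1.6) holds for $r>0$.*

*Proof.* We omit the index $r$.

(a) If $\Psi(0)=0$, then $s=\Psi'(0)$, and we put $t_0=0$. Otherwise the infimum is attained at some $t_0\in(0,1]$. There $\Psi'(t_0)\le s$, with equality if $t_0<1$. In both cases convexity gives $p^2=s$ on $[0,t_0]$ and $p^2=\Psi'$ on $(t_0,1]$. So $Q(t)=st\le\Psi(t)$ on $[0,t_0]$, and $Q=\Psi$ on $[t_0,1]$.

(b) The function $w=1/(p+\eta)$ is continuous, nonincreasing, and constant on $[0,t_0]$. The function $Z(t)=\int_0^t(\xi^2-p^2)$ is at most $\eta^2$ on $[t_0,1]$. Integration by parts gives

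$$\int_0^1w(\xi^2-p^2)=w(1)Z(1)+\int_{t_0}^1Z\,d(-w)\le\eta^2w(0)\le\eta.$$

Therefore $2\int\xi\le\int(w\xi^2+1/w)\le2\int p+2\eta$.

(c) For $r,r'$ in a bounded interval, $|\Psi_r-\Psi_{r'}|$ is at most a constant times $|r-r'|$. By (a) and (b), used with $\xi=p_{r'}$, the integral $\int p_r$ is continuous in $r$. Hence so is $R$.

If $R(r)=0$, then $p\equiv r$. This gives $\varphi^2=Q(1)=r^2$ and $\Psi'(1)\le r^2$, that is, $\chi\le1$. Conversely, these two conditions and (2.2) give $\Psi(t)\ge r^2t$, with equality at $t=1$. Then $s=r^2$ and $p\equiv r$. ∎

**Theorem 3.** *For every $\varepsilon>0$ there are $\nu>0$ and $k_0$, depending only on $B$ and $\varepsilon$, with the following properties.*

*(a) Let $x$ be the output of any method with at most $\nu n$ evaluations. With high probability, either $\|x\|>B$ or*

$$\operatorname{res}(x)\ge R(\|x\|)-\varepsilon.$$

*(b) For each $r\in[0,B]$ there is a method with at most $k_0$ evaluations whose output has norm $r$ and, with high probability, satisfies*

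$$\operatorname{res}(x)\le R(r)+\varepsilon.$$

*Proof.* At $x=0$ the residual equals $R(0)$, so only nonzero points need attention.

(a) Regard the output as one more evaluation point, and apply Lemma 1. Write $x=\sum a_jv_j$ and suppose that $r=\|a\|\le B$. Put $\tau_j=\tau_j(a)$ and $b_j=\langle v_j,T(x)\rangle$. The vector $a$ is random, but Lemma 1 holds for all $a$ simultaneously. By (2.3) and (2.4),

$$\sum_{i\le j}b_i^2=\|P_jT(x)\|^2\le\big(\|M_{j-1}(a)\|+\delta\big)^2\le\Psi_r(\tau_{j-1})+O(\delta).$$

Define $\xi=|b_j|/\sqrt{\tau_j-\tau_{j-1}}$ on each nonempty interval $(\tau_{j-1},\tau_j]$. Since $\Psi_r$ is nondecreasing, $\int_0^t\xi^2\le\Psi_r(t)+O(\delta)$ for all $t$. Lemma 2(b) gives

$$\langle x,T(x)\rangle\le\sum|a_j||b_j|=r\int_0^1\xi\le r\int_0^1p_r+O(\sqrt\delta).$$

Also $\|T(x)\|^2=\varphi(r)^2+O(\delta)$ by (2.3). Hence (4.2) gives $\operatorname{res}(x)^2\ge R(r)^2-O(\sqrt\delta)$. It remains to choose $\delta$ so that the error is at most $\varepsilon^2$.

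(b) Fix $\eta>0$ and put $\tau_0=0$. Let $\tau_j$ be the largest $t\le1$ with

$$Q_r(t)\le\Psi_r(\tau_{j-1})+\eta,$$

and stop at the first $k$ with $\tau_k=1$. For $j<k$ equality holds, so $Q_r(\tau_j)\ge Q_r(\tau_{j-1})+\eta$. Thus $k\le1+\varphi(r)^2/\eta$.

Put $a_j=r\sqrt{\tau_j-\tau_{j-1}}$. Starting from $x_0=0$, the method computes

$$m_j=\mathbb E_g\,S\big(Wx_{j-1}+r\sqrt{1-\tau_{j-1}}\,g\big),\qquad v_j=\frac{(I-P_{j-1})m_j}{\|(I-P_{j-1})m_j\|},\qquad x_j=x_{j-1}+a_jv_j. \tag{4.3}$$

If the denominator vanishes, $v_j$ is any unit vector orthogonal to the previous ones. The output $x=x_k$ has norm $r$.

Here $m_j=M_{j-1}(a)$, $P_jm_j=m_j$ and $\langle v_j,m_j\rangle\ge0$. For $b_j=\langle v_j,T(x)\rangle$, Lemma 1 therefore gives

$$b_j\ge-\delta,\qquad \sum_{i\le j}b_i^2=\Psi_r(\tau_{j-1})+O(\delta).$$

Put $q_j=Q_r(\tau_j)-Q_r(\tau_{j-1})$. By construction, $q_1\le\Psi_r(0)+\eta$, and $q_j\le\Psi_r(\tau_{j-1})-\Psi_r(\tau_{j-2})$ for $j\ge2$. Hence

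$$b_1\ge\sqrt{q_1}-\sqrt\eta-O(\sqrt\delta),\qquad b_j\ge\sqrt{q_j}-O(\sqrt\delta)\quad(j\ge2).$$

The Cauchy–Schwarz inequality gives $a_j\sqrt{q_j}\ge r\int_{\tau_{j-1}}^{\tau_j}p_r$. Summing over $j$ and using (4.2), we obtain

$$\operatorname{res}(x)^2\le R(r)^2+2B\sqrt\eta+O(k\sqrt\delta).$$

We choose first $\eta$ and then $\delta$ small. ∎

The functions $\Psi_r$ often do not depend on $n$, for example when the data act in the same way on every coordinate. The continuous function $R$ then either has a zero in $[0,B]$ or has a positive minimum independent of $n$. Lemma 2(c) and Theorem 3 give the following alternative.

**Theorem 4.** *Consider a sequence of problems with $n\to\infty$, a common bound $B$, functions $\Psi_r$ independent of $n$, and $S(0)\ne0$.*

*(a) Suppose that $\varphi(r)=r$ and $\chi(r)\le1$ for some $r\in(0,B]$. Then every residual $\varepsilon>0$ is reached, with high probability, by a number of evaluations independent of $n$.*

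*(b) Otherwise there are $\varepsilon_0,\nu>0$ such that, for large $n$, any method with at most $\nu n$ evaluations returns a point with $\|x\|\le B$ and $\operatorname{res}(x)<\varepsilon_0$ with probability at most $e^{-\nu n}$.*

The order $n$ in (b) cannot be increased, because $n$ evaluations reveal $W$. After enlarging $B$ if necessary, the continuous method (3.1) covers all of case (a) except the critical value $\chi(r)=1$.

## 5. EXACT SOLUTIONS AND HIGH ACCURACY

Without a contraction property, a point with small residual need not be close to a solution. In this section we assume:

*(A) $\|DS(z)\|_{HS}^2\le\theta n$ for almost all $z$, where $0<\theta<1$.*

*(B) All sets $K(z)$ lie in the ball $\|y\|\le B/2$.*

*(C) For some $r\in[1/B,B]$, we have $\varphi(r)=r$ and $|\varphi(s)-s|\ge|s-r|/B$ on $[0,B]$.*

**Theorem 5.** *Let (A)–(C) hold, and let $\beta$ and $a_0$ be as in Theorem 2. Then (1.2) has a solution. For all $\varepsilon,t_1>0$, with high probability every solution $x_*$ and the trajectory of (3.1) satisfy*

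$$\|u(t)-x_*\|\le\tfrac32r\,e^{-a_0t}+\varepsilon,\qquad 0\le t\le t_1.$$

*Proof.* Existence follows from (B) and Brouwer's theorem. By (C), $\|S(0)\|\ge B^{-2}$. So, when $\|W\|\le3$, every solution has norm at least $r_0=1/(4B^3)$.

Let $\hat y$ be given by (3.2). Call a solution *bad* if $\|x_*\|\ge r_0$ and $\|x_*-\hat y\|>\varepsilon/2$. By (3.8), it is enough to show that for small $\delta$ the number $N$ of bad solutions has exponentially small expectation.

*Counting formula.* Solutions correspond, through $x_*=S(z)$, to the roots of $z=WS(z)$. Let $f_s$ be the density of $sg$. Then

$$\mathbb EN=\int_{\|S(z)\|\ge r_0}f_{\|S(z)\|}(z)\ \mathbb E\Big[\,|\det(I-W\,DS(z))|\,\mathbf 1_{\rm bad}\ \Big|\ WS(z)=z\Big]dz. \tag{5.1}$$

To verify this for Lipschitz $S$, split the domain into Borel sets, on each of which some coordinate $S_j$ is nonzero. Fix all columns $W_i$ with $i\ne j$. The roots in such a set are the preimages of $W_j$ under the locally Lipschitz map

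$$H(z)=\Big(z-\sum_{i\ne j}S_i(z)W_i\Big)\Big/S_j(z).$$

Its derivative is $(I-W\,DS(z))/S_j(z)$, with $W_j=H(z)$. Integrate over $W_j$ by the area formula [7]. The resulting factor $f_1(H(z))|S_j(z)|^{-n}$ is the conditional density of $WS(z)$ at $z$, given the other columns. Averaging over those columns gives (5.1).

With $x_*=S(z)$ and $v_1=x_*/\|x_*\|$, the conditional law in (5.1) is that of

$$W=\frac{z\,v_1^T}{\|x_*\|}+\widetilde W(I-v_1v_1^T). \tag{5.2}$$

*The determinant.* We use an expansion in principal minors, as in [4]. Write $D=DS(z)$ and $I-WD=X-\widetilde WE$, where

$$X=I-zv_1^TD/\|x_*\|,\qquad E=(I-v_1v_1^T)D.$$

The matrix $X$ is the identity on a hyperplane, so at most one of its singular values $\sigma_j$ exceeds one. Put $\Sigma=\operatorname{diag}(\sigma_j)$. By rotation invariance, $|\det(X-\widetilde WE)|$ is distributed as $|\det(\Sigma-Y)|$. Here $Y$ has independent $N(0,\Gamma)$ rows, and $\operatorname{tr}\Gamma=\|E\|_{HS}^2/n\le\theta$.

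Distinct principal minors of $Y$ are orthogonal in $L^2$, since each is linear in each of its rows. For an index set $\mathcal I$, Hadamard's inequality gives

$$\mathbb E(\det Y_{\mathcal I\mathcal I})^2=|\mathcal I|!\,\det\Gamma_{\mathcal I\mathcal I}\le|\mathcal I|!\prod_{i\in\mathcal I}\Gamma_{ii}.$$

The sum of these terms over $|\mathcal I|=k$ is at most $\theta^k$. Thus, under (5.2),

$$\mathbb E\det(I-WD)^2=\sum_{\mathcal I}\mathbb E(\det Y_{\mathcal I\mathcal I})^2\prod_{j\notin\mathcal I}\sigma_j^2\le\frac{(1+B\|z\|/\|x_*\|)^2}{1-\theta}. \tag{5.3}$$

*The probability of a bad solution.* Cover the domain of (5.1) by $O(n)$ shells

$$\mathcal E_s=\{z:\ s/(1+1/n)<\|S(z)\|\le s\},\qquad r_0\le s\le B.$$

On $\mathcal E_s$ we have $f_{\|S(z)\|}(z)\le e\,f_s(z)$. So, at the cost of a factor $e$, we may draw $z=sg_1$ with $g_1\sim N(0,I/n)$. If $z\in\mathcal E_s$, we then draw $W$ from (5.2).

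On this event, apply the Gram–Schmidt process to $x_*,y_0,\dots,y_J$, and put $g_j=\widetilde Wv_j$ for $j\ge2$. Off the event, let these $g_j$ be fresh copies of $g$. Given $g_1$, the vectors $v_2,v_3,\dots$ are adapted with respect to $\widetilde W$. Hence $G=(g_1,g_2,\dots)$ has independent $N(0,I/n)$ columns, although $v_1$ depends on $g_1$. So (2.3), (2.5) and $\|G\|\le3$ hold with high probability.

Suppose that they hold and that $z\in\mathcal E_s$. For $y=\sum a_jv_j$ with $\|a\|\le B$, we have $\|Wy-Ga\|=O(1/n)$. For large $n$, therefore, (3.3) holds on the span with $2\delta$ in place of $\delta$.

Since $T(x_*)=x_*$, estimate (2.3) also gives $|\varphi(\|x_*\|)-\|x_*\||\le2\delta$. By (C), $\|x_*\|=r+O(\delta)$. The point $\bar x=rv_1$ then satisfies $\|T(\bar x)-\bar x\|=O(\delta)$, and so

$$\|y_{j+1}-\bar x\|\le\sqrt\theta\,\|y_j-\bar x\|+O(\delta).$$

It follows that $\|\hat y-x_*\|=O(\delta)$. For small $\delta$, the solution $x_*$ is not bad.

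Thus the event that $z\in\mathcal E_s$ and $x_*$ is bad has probability at most $e^{-\nu n}$. On $\mathcal E_s$ we have $\|z\|/\|x_*\|\le2\|g_1\|$, so by (5.3) the determinant has second moment $O(1)$ there. The Cauchy–Schwarz inequality in (5.1) gives $\mathbb EN=O(ne^{-\nu n/2})$. ∎

So far the tolerance has been fixed before the dimension. Under (A)–(C), an iterative method reaches tolerances smaller than any power of $1/n$.

**Theorem 6.** *Let (A)–(C) hold. There is $\nu>0$, depending only on $B$ and $\theta$, with the following property. If $n\ge1/\nu$ and $\exp(-\nu n^{1/3})\le\varepsilon\le1/2$, then a method with $O(\log^2(1/\varepsilon))$ evaluations returns a point with residual at most $\varepsilon$, with probability at least $1-e^{-\nu n}$.*

*Proof.* Let $\eta>0$ be small in terms of $B$ and $\theta$, and put $\theta_1=(1+\eta)(\sqrt\theta+\eta)$. We first sharpen (2.5) by the rotation argument of Maurey and Pisier [13].

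Fix $a,b$ of equal norm in $[r-\eta,r+\eta]$, forming an angle at most $\eta$. Join them by the shorter great circle arc $a(s)$, with unit speed. The vectors $Ga(s)$ and $Ga'(s)$ are independent. By (A), the variable $Z_s=\|DS(Ga(s))\,Ga'(s)\|$ satisfies

$$\mathbb E\,e^{w(Z_s-\sqrt\theta)}\le e^{w^2B^2/(2n)},\qquad w\ge0.$$

By Jensen's inequality, the average of $Z_s$ over the arc satisfies the same bound. By Fubini's theorem, the chain rule holds almost surely for almost every $s$. The arc has length at most $(1+\eta)\|a-b\|$. Hence

$$\|S(Ga)-S(Gb)\|\le\theta_1\|a-b\|$$

outside an event of probability $e^{-n\eta^2/(2B^2)}$. For angles larger than $\eta$, the same inequality follows from (2.5) with a fixed tolerance.

Now take a $\delta$-net of the annulus with radii $r\pm\eta$ in $\mathbb R^k$. In each pair of net points, rescale one point to the norm of the other. Suppose that $k\log(1/\delta)$ is at most a small multiple of $n$. A union bound then shows that, with high probability, all $y,y'$ of the annulus in the span of the evaluation points satisfy

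$$\|T(y)-T(y')\|\le\theta_1\|y-y'\|+O\big(\big|\|y\|-\|y'\|\big|+\delta\big).$$

The exponent in the probability does not depend on $\delta$. By (2.3) we may also assume that $|\|T(y)\|-\varphi(\|y\|)|\le\eta/(2B)$ for these points. In particular, $\|T(y)\|=r+O(\eta)$. For small $\eta$, the map $U(y)=\|y\|\,T(y)/\|T(y)\|$ therefore satisfies

$$\|U(y)-U(y')\|\le\theta_2\|y-y'\|+O\big(\big|\|y\|-\|y'\|\big|+\delta\big),\qquad \theta_2=\tfrac12(1+\sqrt\theta). \tag{5.4}$$

For $s\in[r-\eta,r+\eta]$, iterate $U$ from a point of norm $s$. After $O(\log(1/\delta))$ steps we obtain $u_s$ with $\|U(u_s)-u_s\|=O(\delta)$. Put $\ell(s)=\|T(u_s)\|-s$. By (5.4), any two radii used by the method satisfy

$$\|u_s-u_{s'}\|+|\ell(s)-\ell(s')|=O(|s-s'|+\delta).$$

Since $\varphi(0)>0$ and $\varphi(B)<B$, condition (C) gives $\ell(r-\eta)>0>\ell(r+\eta)$. So $O(\log(1/\delta))$ bisection steps find $s$ with $|\ell(s)|=O(\delta)$. Then

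$$\operatorname{res}(u_s)\le\|u_s-U(u_s)\|+|\ell(s)|=O(\delta).$$

Take $\delta$ to be a small multiple of $\varepsilon$. The method uses $k=O(\log^2(1/\delta))$ evaluations, and the restriction on $k\log(1/\delta)$ holds in the stated range of $\varepsilon$. ∎

## 6. METHOD FOR SET C(x)=c(Wx)+C̄

Let $K(z)=c(z)+\bar C$, where $c$ is $\alpha$-Lipschitz and $\bar C$ is closed and convex. Let $F$ be continuously differentiable. Adding the variational inequalities for $x=S(z)$ and $x'=S(z')$ gives

$$\mu\|x-x'\|^2\le\langle F(x)-F(x'),c(z)-c(z')\rangle.$$

Let $z'\to z$ along each coordinate direction, sum the results, and apply the Cauchy–Schwarz inequality. For almost all $z$ we obtain

$$\|DS(z)\|_{HS}\le\mu^{-1}\|DF(S(z))^TDc(z)\|_{HS}.$$

So (A) follows from the condition $\alpha L<\mu$ of [12] with either Lipschitz constant replaced by a root mean square. That is, $L$ may be replaced by $\sup\|DF\|_{HS}/\sqrt n$, or $\alpha$ by $\operatorname{ess\,sup}\|Dc\|_{HS}/\sqrt n$.

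**An implicit obstacle problem.** Let $F(x)=x-n^{-1/2}(1,\dots,1)$ and $C(x)=\alpha Wx+\mathbb R^n_+$. The best constant in (1.3) for $C$ is $\alpha\|W\|$, which tends to $2\alpha$. Theorem 1 thus covers $\alpha<1/2$.

Here $S_i(z)=\max\{n^{-1/2},\alpha z_i\}$, so $\Psi_r$ does not depend on $n$. With $\zeta\sim N(0,1)$ and $w=1/(\alpha r)$,

$$\varphi(r)^2/r^2=\alpha^2\,\mathbb E\max\{w,\zeta\}^2,\qquad \chi(r)=\alpha^2\,\mathbb P(\zeta>w)<\alpha^2/2.$$

For $w>0$, the expectation increases strictly from $1/2$ to infinity. Hence $\varphi(r)=r$ has a root exactly when $\alpha<\sqrt2$, and then $\chi(r)<1$. For $\alpha<\sqrt2$, Theorem 2 applies. For $\alpha\ge\sqrt2$, Theorem 4(b) applies in every fixed ball.

**An arbitrarily large variation rate.** Fix $0<q\le1/2$ and $\omega>0$, and let $m=\lfloor qn\rfloor$. Let $c_0(z)$ have the coordinates

$$m^{-1/2}\cos(\omega\sqrt n\,z_i),\qquad m^{-1/2}\sin(\omega\sqrt n\,z_i),\qquad i\le m,$$

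completed by zeros. Take $F(x)=x$ and $c=2c_0$, and let $\bar C$ be the unit ball. Then $S=c_0$, and

$$\varphi\equiv1,\qquad \|DS\|_{HS}^2\equiv\omega^2n,\qquad \Psi_r(t)=e^{-\omega^2r^2(1-t)},\qquad \alpha=2\omega\sqrt{n/m}.$$

For $\omega<1$, conditions (A)–(C) hold with $r=1$ and a suitable $B$. So Theorems 5 and 6 apply, although a small $q$ makes $\alpha$ as large as we wish. For $\omega>1$, a solution still exists for every $W$. By Theorem 4(b), however, reaching a small residual takes a number of evaluations proportional to $n$. Hence the bound $1$ on $\theta$ in (A) cannot be raised.

## References

[1] Antipin, A. S., Jaćimović, M., Mijajlović, N., *A second-order continuous method for solving quasi-variational inequalities*, Computational Mathematics and Mathematical Physics, Volume 51, 2011

[2] Berthier, R., Montanari, A., Nguyen, P.-M., *State evolution for approximate message passing with non-separable functions*, Information and Inference, Volume 9, 2020

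[3] Bolthausen, E., *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Communications in Mathematical Physics, Volume 325, 2014

[4] Bordenave, C., Chafaï, D., García-Zelada, D., *Convergence of the spectral radius of a random matrix through its characteristic polynomial*, Probability Theory and Related Fields, Volume 182, 2022

[5] Boucheron, S., Lugosi, G., Massart, P., *Concentration inequalities*, Oxford University Press, 2013

[6] Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B., *The gradient complexity of linear regression*, Conference on Learning Theory, 2020

[7] Evans, L. C., Gariepy, R. F., *Measure theory and fine properties of functions*, CRC Press, 1992

[8] Fyodorov, Y. V., Khoruzhenko, B. A., *Nonlinear analogue of the May–Wigner instability transition*, Proceedings of the National Academy of Sciences, Volume 113, 2016

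[9] Huang, B., Sellke, M., *Tight Lipschitz hardness for optimizing mean field spin glasses*, Communications on Pure and Applied Mathematics, Volume 78, 2025

[10] Huang, B., Sellke, M., Sun, N., *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416, 2026

[11] Jaćimović, M., Mijajlović, N., *On a continuous gradient-type methods for solving quasi-variational inequalities*, Glasnik of the Section of Natural Sciences, Montenegrin Academy of Sciences and Arts, 19, 2011

[12] Nesterov, Yu., Scrimali, L., *Solving strongly monotone variational and quasi-variational inequalities*, Discrete and Continuous Dynamical Systems, Volume 31, 2011

[13] Pisier, G., *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Mathematics 1206, Springer, 1986

[14] Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., Ganguli, S., *Exponential expressivity in deep neural networks through transient chaos*, Advances in Neural Information Processing Systems, Volume 29, 2016

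[15] Sompolinsky, H., Crisanti, A., Sommers, H. J., *Chaos in random neural networks*, Physical Review Letters, Volume 61, 1988

[16] Subag, E., *Following the ground states of full-RSB spherical spin glasses*, Communications on Pure and Applied Mathematics, Volume 74, 2021

[17] Vershynin, R., *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing, Cambridge University Press, 2012

[18] Wachsmuth, G., *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, Calculus of Variations and Partial Differential Equations, Volume 59, 2020
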